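# Sample-Path Optimality of Deadline-aware Scheduling in Symmetric Closed-Loop Sensor-Actuator Networks, with Extensions to Hard Deadlines

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sinha and Roy showed that *Deadline-aware Highest Latency First* (HLF-D) maximizes an expected freshness utility in a symmetric sensor-actuator network. Their argument assumes that sensor activations do not depend on the schedule, although in a control loop each activation is caused by an earlier delivery. This paper removes that assumption. With conflict avoidance, and with actuation times and deadlines that do not depend on which sensor was served, HLF-D dominates every work-conserving schedule, even a clairvoyant one. The dominance holds in every slot, on every input, and for every nonnegative nonincreasing utility. Conflict avoidance is then removed too. For a Bernoulli channel, i.i.d. actuation times and long deadlines, and a deadline-free start, a guarded HLF-D is with high probability nearly as good as a clairvoyant work-conserving schedule. For i.i.d. deadlines revealed only at expiry, the deadline laws for which HLF-D is always optimal are characterized. Finally, a policy that may idle is shown to be near-optimal in asymmetric networks with long deadlines, long mean actuation times, a long horizon and a deadline-free start.**

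***Index Terms*—Age of Information, Information Freshness, Closed-Loop Scheduling, Sample-Path Optimality, Hard Deadline, Utility of Information, Jitter.**

## I. INTRODUCTION

A remote controller can act only on what it last heard from the plant. Age of Information [4] measures how old that knowledge is. In an industrial wireless sensor-actuator network (IWSAN), part of the age is spent on actuation. The remaining part, the latency, is spent waiting for the channel and is controlled by the scheduler.

### A. Background and Motivation

In the model of Sinha and Roy [1], a sensor sleeps while its actuator works and then competes for a shared channel. A missed deadline disables the sensor-actuator pair, or flow-line, permanently. Theorem-I of [1] states that HLF-D maximizes the expected sum of the utilities $(L+1)^{-\beta}$ of the active samples, where $L$ is the latency, over work-conserving non-anticipative policies. It rests on three restrictions.

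1. *Open loop.* Assumption I of [1] makes activations and their deadlines independent of the policy. In the network itself, a policy that drops a sample loses every later activation of that sensor.
2. *Conflict avoidance.* Deadlines are postponed whenever they collide or the channel fails.
3. *Symmetry.* All sensors have the same weight and reliability.

We determine what can be guaranteed when these restrictions are lifted in turn.

### B. Related Work

The closest result is [1], whose induction is written out for one of its cases. The deadline-free problem appears in [3]. The sequel [2] extends the optimality statement to repairable flow-lines, for a symmetric network with conflict avoidance and a specific utility. Repair is not treated here.

Oldest-first service is age-optimal in symmetric broadcast networks [5]. Sun and Kompella [6] prove this in stochastic order for multiple unreliable servers with synchronized arrivals, and [7] uses a pathwise version. These models have neither actuation periods nor expiring samples. The extremal delay properties of first-come-first-served service are classical [8], and comparing schedules by counting jobs on one side of a threshold is a standard device [9].

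For exogenous arrivals, [10] and [11] minimize the number of expired customers, including when only the deadline distribution is known. The hazard-rate condition of Section V comes from that line of work. Promoting a packet when its laxity reaches a threshold is an idea from [12]. Section VI combines Whittle's relaxation [13] with random offsets, as used for recharging bandits in [14], [15].

### C. Contribution

All results hold in closed loop. This paper:

- Proves that, in a symmetric network with conflict avoidance, HLF-D dominates every work-conserving schedule on every sample path, for arbitrary time-varying capacity (Theorem-I). This contains the theorem of [1].
- Deduces that HLF-D minimizes average latency and RMS jitter among such schedules that drop nothing. These metrics were studied by simulation in [1].
- Proves a ratio $1-O(\sqrt{\log T/d_*})$ against clairvoyant work-conserving schedules under hard deadlines, with high probability (Theorem-II). Here $T$ is the horizon and $d_*$ the shortest relative deadline. The rate assumes a fixed Bernoulli channel, i.i.d. actuation times and deadlines of mean $O(d_*)$, and a deadline-free start.
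- Gives a necessary and sufficient condition for exact optimality when hard i.i.d. deadlines are revealed only at expiry (Theorem-III).
- Gives a near-optimal policy for sensor-dependent utilities, reliabilities and timing laws (Theorem-IV). It may idle, and it requires long hard deadlines, long mean actuation times, a long horizon and a deadline-free start.

### D. Outline of the paper

Sections II and III give the model and the objective. Section IV proves the main theorem. Sections V and VI treat hard deadlines and asymmetric networks. Section VII gives counterexamples that mark the limits of exact optimality, and Section VIII concludes.

## II. SYSTEM MODEL

### A. Basic Modelling

There are $M$ flow-lines and slots $t=1,\dots,T$. An active sensor holds one sample $j$, with activation slot $a_j$ and deadline $D_j\ge a_j$, possibly infinite. Its relative deadline is $d_j=D_j-a_j+1$. Let $S_t$ be the set of samples active at the start of slot $t$, and let $Q_t=|S_t|$.

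The first sample of each sensor is prescribed and is called an *initial sample*. It has $D_j\ge1$. It is active in slot 1 if $a_j\le1$; otherwise its sensor is inactive before slot $a_j$.

Slot $t$ has an integer capacity $m_t\ge0$. The scheduler ranks the active samples, and the first

$$n_t=\min(m_t,Q_t)$$

are delivered. A *schedule* is any sequence of such choices. It is therefore work conserving, and it may depend on the future. The channel of [1] is the case of independent Bernoulli($p$) capacities.

### B. Functionality

The $k$th delivery in slot $r$ triggers a *mark* $(c_{r,k},d_{r,k})$, with $c_{r,k}\ge0$ and $d_{r,k}\ge1$. The served sensor is inactive for $c_{r,k}$ slots. It then holds a new sample, labelled $(r,k)$, with

$$a=r+c_{r,k}+1,\qquad D=r+c_{r,k}+d_{r,k}.\tag{1}$$

Thus sample $(r,k)$ is created if and only if $n_r\ge k$. The *input* consists of the initial samples, the capacities and the marks. It is arbitrary unless stated otherwise. We call this network *symmetric*, because a mark does not depend on which sensor was served. Two cases are of particular interest.

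- **Statistically identical sensors.** Each delivery draws a fresh pair $(c,d)$ from a common law, independently of the channel and of the past. For a policy that cannot see untriggered marks, drawing all marks in advance and indexing them by $(r,k)$ leaves the law of the process unchanged.
- **Assumption I of [1].** Activations and deadlines are exogenous. To obtain this case, regard every exogenous sample as the initial sample of its own sensor and set every $c_{r,k}=T$.

### C. Age Evolution

An active sample has latency $L_{t,j}=t-a_j$. If its sensor last actuated for $c$ slots, its age is $1+c+L_{t,j}$. The sample is *critical* if $D_j\le t$. We consider two rules.

**Conflict avoidance (CA).** The critical samples are ordered by increasing latency, with a fixed tie rule. The first $m_t$ of them, or all if there are fewer, are *hard*. An undelivered hard sample is dropped. Other undelivered critical samples are graced: they remain active and critical. For $m_t\in\{0,1\}$ this is the mechanism of [1].

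**Hard deadlines (HD).** Every undelivered critical sample is dropped.

Under both rules, a drop removes the flow-line permanently. A schedule without drops is *loss-free*.

## III. MATHEMATICAL FORMULATIONS

A *utility* is a pair $(u,v)$. Here $u\ge0$ is a nonincreasing function of latency, and $v\ge0$ is the value of an inactive sensor that is still in service. If $I_t$ counts these sensors, define

$$V_t=vI_t+\sum_{j\in S_t}u(L_{t,j}),\qquad J=\sum_{t=1}^TV_t.\tag{2}$$

The objective function of [1] is a constant multiple of $E[J]$, with $u(\ell)=(\ell+1)^{-\beta}$ and $v=0$.

Let $N_t(\ell)$ be the number of active samples with latency at most $\ell$. With $u(\infty)=\lim_\ell u(\ell)$,

$$V_t=vI_t+u(\infty)Q_t+\sum_{\ell\ge0}\bigl(u(\ell)-u(\ell+1)\bigr)N_t(\ell).\tag{3}$$

We say that a schedule $\sigma$ *dominates* $\pi$ if

$$I_t^\sigma\ge I_t^\pi\quad\text{and}\quad N_t^\sigma(\ell)\ge N_t^\pi(\ell)\qquad\text{for all }t\le T,\ \ell\ge0.\tag{4}$$

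Taking $\ell$ large gives $Q_t^\sigma\ge Q_t^\pi$. Hence, by (3), dominance implies $V_t^\sigma\ge V_t^\pi$ for every slot and every utility.

Finally, let $G(n)=\sum_{\ell<n}u(\ell)$ be the utility of a sample that is active for $n$ slots. The function $G$ is concave, and $G(n)/n$ is nonincreasing.

## IV. OPTIMALITY OF SCHEDULING POLICY

The policy is defined first. Theorem-I then follows from Lemmas I to III.

***Definition:*** *HLF-D, written $H$, ranks the critical samples first, in the order of Section II-C. It ranks the remaining samples by decreasing latency, with arbitrary ties.*

For one channel this is the policy of [1]. The ranking does not use $m_t$. Under CA every hard sample is among the first $m_t$, so $H$ is loss-free.

***Lemma-I:*** *Under either rule, let $\sigma$ be loss-free and let $\pi$ be any schedule on the same input. For every $t\le T$, each sample activated by slot $t$ under $\pi$ is also activated under $\sigma$, and*

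$$Q_t^\sigma\ge Q_t^\pi,\qquad n_t^\sigma\ge n_t^\pi,\qquad I_t^\sigma\ge I_t^\pi.$$

**Proof:** The claims hold with equality for $t=1$. Suppose they hold through slot $t$. Then every sample $(r,k)$ with $r\le t$ that is created under $\pi$ is also created under $\sigma$. By (1), its activation slot, deadline and preceding inactive period are the same in both runs.

Therefore $I_{t+1}^\sigma\ge I_{t+1}^\pi$, and the sets of samples activated in slot $t+1$ satisfy $A_{t+1}^\sigma\supseteq A_{t+1}^\pi$. As $\sigma$ drops nothing,

$$Q_{t+1}^\sigma=(Q_t^\sigma-m_t)^++|A_{t+1}^\sigma|\ge(Q_t^\pi-m_t)^++|A_{t+1}^\pi|\ge Q_{t+1}^\pi.$$

The inequality for $n_{t+1}$ follows. ∎

For the next two lemmas, fix $t$ and $\ell$. Call a sample *young* if $a_j\ge t-\ell$, and *old* otherwise. This classification is kept fixed when earlier slots are examined. Thus $N_t(\ell)$ counts the young samples in $S_t$.

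***Lemma-II:*** *If an old sample is active in slot $t$ under $H$, then every young sample delivered by $H$ before slot $t$ was critical when delivered.*

**Proof:** Let $o$ be the old sample, and suppose a young sample $j$ is delivered in slot $r<t$. Since $a_o<a_j\le r$, sample $o$ is active in slot $r$. If $j$ were non-critical, $o$ would rank above $j$, whether or not $o$ was critical. Then $o$ would also have been delivered in slot $r$, a contradiction. ∎

***Lemma-III:*** *Assume CA. If every young sample delivered by $H$ before slot $t$ was critical when delivered, then $N_t^H(\ell)\ge N_t^\pi(\ell)$ for every schedule $\pi$.*

**Proof:** First consider a young non-critical sample in $S_t^\pi$. By Lemma-I it is activated under $H$. It has not yet been critical, so it also belongs to $S_t^H$.

It remains to compare the young critical samples. For either schedule, let $K_r$ be their number at the start of slot $r$. Let $F_r$ be the number of young samples with deadline $r$ that are activated under that schedule. Then $K_1^H=K_1^\pi$, and $F_r^H\ge F_r^\pi$ by Lemma-I.

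Young critical samples precede old ones in the CA order. Hence $\min(K_r,m_r)$ of them are hard in slot $r$, and these leave under any schedule, by delivery or by drop. Therefore

$$K_{r+1}^\pi\le(K_r^\pi-m_r)^++F_{r+1}^\pi.\tag{5}$$

Under $H$, exactly $\min(K_r^H,m_r)$ young critical samples leave. Moreover, for $r<t$, no young sample with deadline $r+1$ has been delivered before slot $r+1$. Therefore

$$K_{r+1}^H=(K_r^H-m_r)^++F_{r+1}^H\qquad(r<t).\tag{6}$$

Induction on $r$ gives $K_t^H\ge K_t^\pi$. Adding the non-critical samples proves the claim. ∎

**Theorem-I (Closed-loop optimality of HLF-D):** *In a symmetric IWSAN with conflict avoidance, HLF-D dominates every schedule on every input. In particular, $V_t^H\ge V_t^\pi$ for all $t$, all utilities and all work-conserving schedules $\pi$, including clairvoyant ones.*

**Proof:** Lemma-I gives $I_t^H\ge I_t^\pi$. Fix $t$ and $\ell$. Two cases may occur.

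**Case 1.** All samples in $S_t^H$ are young. Then $N_t^H(\ell)=Q_t^H\ge Q_t^\pi\ge N_t^\pi(\ell)$ by Lemma-I.

**Case 2.** Some sample in $S_t^H$ is old. Then Lemmas II and III give the same inequality. ∎

Taking expectations in the exogenous case of Section II-B recovers the theorem of [1]. For statistically identical sensors, the theorem shows that HLF-D maximizes the process $(V_t)$ in stochastic order over non-anticipative work-conserving policies. No assumption on the memory or stationarity of the channel is needed.

For a sample activated by slot $T$, let $C_j$ be its delivery slot, or $\infty$ if it is undelivered. As in [1], its delay is truncated at the horizon: $\Delta_j=\min(C_j,T)-a_j+1$. The RMS jitter is the standard deviation of these delays.

**Corollary-I:** *Under the hypotheses of Theorem-I, HLF-D minimizes $\sum_j\varphi(\Delta_j)$ among loss-free schedules for every convex $\varphi$. In particular, it minimizes average latency and RMS jitter among them.*

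**Proof:** Apply Lemma-I in both directions. All loss-free schedules activate the same samples and have the same $Q_t$. Put $N_t(-1)=0$. For each integer $\ell\ge0$, counting the slots in which a sample has latency at least $\ell$ gives

$$\sum_j(\Delta_j-\ell)^+=\kappa_\ell+\sum_{t=1}^T\bigl(Q_t-N_t(\ell-1)\bigr),$$

where $\kappa_\ell$ accounts for slots before slot 1 and does not depend on the schedule. The expression is constant for $\ell=0$, and $H$ minimizes it for each $\ell\ge1$.

On the nonnegative integers, a convex function is an affine function plus a nonnegative combination of the functions $(x-\ell)^+$, $\ell\ge1$. This proves the first claim. The choice $\varphi(x)=x(x-1)/2$ gives the total latency, up to a constant. The choice $\varphi(x)=x^2$ gives the jitter, because the number of samples and their mean delay are fixed. ∎

## V. SCHEDULING UNDER HARD DEADLINES

In this section the network is symmetric and rule HD applies.

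### A. Deadlines Known at Activation

A dominating schedule need not exist in this case (Example 2). A guard interval nevertheless recovers most of the clairvoyant utility.

***Definition:*** *For an integer $s\ge1$, an active sample is urgent in slot $t$ if $D_j\le t+s$. The policy HLF-D($s$), written $H_s$, ranks urgent samples first, by increasing deadline. It ranks the others by decreasing latency.*

Throughout this subsection, initial samples have no deadline and all other samples have $d_j\ge d_*>s$. Some start-up condition is needed to avoid drops, since many initial deadlines could otherwise coincide in slot 1.

***Lemma-IV:*** *On any input on which $H_s$ is loss-free, $J^{H_s}\ge(1-s/d_*)J^\pi$ for every schedule $\pi$ and every utility.*

**Proof:** Let $P_t$ contain the samples with $D_j\ge t$ that $H_s$ delivered, while urgent, before slot $t$. We claim that

$$N_t^\pi(\ell)\le N_t^{H_s}(\ell)+\bigl|\{j\in P_t:t-a_j\le\ell\}\bigr|.\tag{7}$$

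If all samples in $S_t^{H_s}$ are young, (7) follows from Lemma-I. Otherwise the proof of Lemma-II, with "urgent" in place of "critical", shows that every young sample delivered by $H_s$ before $t$ was urgent. A young sample in $S_t^\pi$ has $D_j\ge t$ by HD, and it is activated under $H_s$ by Lemma-I. It therefore lies in $S_t^{H_s}$ or in $P_t$. This proves (7).

By (3), (7) and Lemma-I,

$$V_t^\pi\le V_t^{H_s}+\sum_{j\in P_t}u(t-a_j).\tag{8}$$

A sample delivered while urgent is not initial. It was active for $W_j\ge d_*-s$ slots and contributed $G(W_j)$ to $J^{H_s}$. It belongs to $P_t$ for at most $s$ values of $t$, and each of its terms in (8) is at most $u(W_j)\le G(W_j)/W_j$. Summing (8) over $t$ gives

$$J^\pi\le\Bigl(1+\frac{s}{d_*-s}\Bigr)J^{H_s},$$

which is the claim. ∎

***Lemma-V:*** *Let the $m_t$ be independent Bernoulli($p$) variables, $p>0$. Let the marks be i.i.d. and independent of the channel, with $\mu=E[c+d]<\infty$. Then $H_s$ drops a sample by slot $T$ with probability at most $T^2\exp(-ps^2/(8\mu))$.*

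**Proof:** Suppose sample $j$ is dropped in slot $y=D_j\le T$. Call a slot *pressed* if it starts with an urgent sample whose deadline is at most $y$. Let $[x,y]$ be the maximal interval of pressed slots ending at $y$. Slot 1 is not pressed, and $j$ is active and urgent throughout $[y-s,y]$. Hence $2\le x\le y-s$.

In every ON slot of $[x,y]$, the policy delivers a sample with deadline at most $y$. Each of these samples, and $j$, has deadline at least $x+s$. Indeed, if one had $D\le x+s-1$, then $d>s$ would give $a\le x-1$. It would have been active and urgent in slot $x-1$, contrary to the choice of $x$.

These samples were created in distinct ON slots. Write $\xi_r=c_{r,1}+d_{r,1}$ and

$$X_r=m_r\bigl(\mathbf 1\{r+\xi_r\in[x+s,y]\}-\mathbf 1\{r\in[x,y]\}\bigr).$$

The drop thus implies $\sum_rX_r\ge1$.

Now fix a deterministic pair $(x,y)$ with $2\le x\le y-s$. Extend the i.i.d. sequence $(m_r,\xi_r)$ to all integers $r$, which adds only nonnegative terms to the sum. The $X_r$ are independent and lie in $\{-1,0,1\}$. For a fixed $\xi>s$, the interval $[x+s-\xi,y-\xi]$ contains $s$ fewer integers than $[x,y]$, and their symmetric difference contains at most $2\xi$ integers. Averaging over $\xi$ gives

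$$\sum_rE[X_r]=-ps,\qquad\sum_rE[X_r^2]\le2p\mu.$$

Take $\theta=s/(4\mu)\le1$. Since $e^z\le1+z+z^2$ for $|z|\le1$,

$$\Pr\Bigl(\sum_rX_r\ge1\Bigr)\le\prod_rE[e^{\theta X_r}]\le e^{-\theta ps+2\theta^2p\mu}=e^{-ps^2/(8\mu)}.$$

The infinite product is justified by monotone convergence. A union bound over at most $T^2$ pairs completes the proof. ∎

**Theorem-II (Near-optimality under hard deadlines):** *Assume HD, the channel and marks of Lemma-V, relative deadlines at least $d_*$, and initial samples without deadlines. For $\delta\in(0,1)$, put*

$$s=\left\lceil\sqrt{\frac{8\mu}{p}\ln\frac{T^2}{\delta}}\right\rceil,$$

*and suppose $s<d_*$. With probability at least $1-\delta$, HLF-D($s$) drops nothing and satisfies*

$$J^{H_s}\ge(1-s/d_*)\,J^\pi$$

*simultaneously for all utilities and all work-conserving schedules $\pi$, including clairvoyant ones.*

**Proof:** Combine Lemmas IV and V. ∎

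The bound does not involve $M$ and needs no load condition. In overload, surplus sensors keep waiting with their initial samples. For fixed $p$, $\mu=O(d_*)$ and $\delta=1/T$, the relative loss is $O(\sqrt{\log T/d_*})$.

### B. Deadlines Revealed at Expiry

HLF-D uses a deadline only to tell whether a sample is critical. Call a work-conserving policy *alarm-driven* if its only information about the realized deadlines is which samples are, or have been, critical.

Fix arbitrary capacities, actuation times and initial activation slots. Let the relative deadlines be independent with a common law, conditioned on $D_j\ge1$ for initial samples. Define the hazard rate

$$\eta(\ell)=\Pr(d=\ell+1\mid d>\ell),$$

with $\eta(\ell)=1$ when $\Pr(d>\ell)=0$.

**Theorem-III (Exact optimality under hard deadlines):** *If $\eta$ is nondecreasing on $\ell\ge1$, then HLF-D can be coupled with any alarm-driven policy so as to dominate it almost surely. Otherwise there are a two-sensor network and a utility for which some alarm-driven policy has strictly larger $E[J]$.*

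**Proof:** Given the past, the samples of $S_t$ are critical independently, with probabilities $\eta(L_{t,j})$. We construct the coupling by forward induction. Before criticality is revealed in slot $t$, we maintain two properties:

1. $n_r^H\ge n_r^\pi$ for all $r<t$.
2. There is an injection $S_t^\pi\to S_t^H$ that increases neither latency nor hazard rate.

**Base case:** The identity map works for $t=1$.

**Inductive step:** Property 2 gives $Q_t^H\ge Q_t^\pi$, so $n_t^H\ge n_t^\pi$. Decide criticality with one uniform variable for each matched pair and independent ones for unmatched samples. Every non-critical sample of $\pi$ is then matched to a non-critical sample of $H$.

Let $B^H\ge B^\pi$ be the numbers of non-critical samples. For $k\le B^\pi$, the $k$th smallest non-critical latency under $H$ is at most that under $\pi$.

The samples carried over by $H$ are its $\min\{B^H,(Q_t^H-m_t)^+\}$ non-critical samples of lowest latency. Those carried over by $\pi$ are non-critical, and they number at most $\min\{B^\pi,(Q_t^\pi-m_t)^+\}$, which is no larger. Matching them in order of increasing latency therefore does not increase latency. All their latencies are at least 1 in slot $t+1$, so it does not increase the hazard rate either.

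By property 1, now valid through slot $t$, each sample newly activated under $\pi$ is also newly activated under $H$. Match it to itself. This completes the induction. Property 1 gives the first inequality in (4), and property 2 gives the second.

**Converse:** Suppose $\eta(\ell)>\eta(\ell+1)$ for some $\ell\ge1$, so that $\Pr(d>\ell+1)>0$. Start with two samples of latencies $\ell-1$ and $\ell$. Take $T=3$, $m_1=1$, $m_2=0$, all $c=2$, $u\equiv1$ and $v=0$.

With positive probability neither sample is critical in slot 1. HLF-D then leaves the younger one, which reaches slot 3 with probability $1-\eta(\ell)$. Leaving the older one instead raises this probability to $1-\eta(\ell+1)$ and changes neither $V_1$ nor $V_2$. ∎

Constant, uniform and geometric deadlines all satisfy the condition.

## VI. SCHEDULING IN ASYMMETRIC NETWORKS

We keep rule HD and allow the sensors to differ. In each slot the scheduler either selects one active sensor or idles. An attempt by sensor $i$ succeeds independently with probability $p_i\ge p_*>0$. Each success draws a fresh mark from a sensor-specific law with $c+d\le\Lambda$. Sensor $i$ has its own utility $(u_i,v_i)$, which includes its weight, and its own function $G_i$.

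Each sensor starts in slot 1 with a join request that has no deadline and earns nothing. Policies may observe past outcomes and triggered marks, but not future ones.

For $w\in\{1,\dots,\Lambda\}$, write $d\wedge w=\min(d,w)$ and

$$g_{iw}=E_i[v_ic+G_i(d\wedge w)],\qquad\tau_{iw}=E_i[c+d\wedge w].$$

Let $x$ solve the linear program

$$\Phi=\max_{x\ge0}\sum_{i,w}\frac{x_{iw}g_{iw}}{\tau_{iw}}\quad\text{subject to}\quad\sum_wx_{iw}\le1\ \ \forall i,\qquad\sum_{i,w}\frac{x_{iw}}{p_i\tau_{iw}}\le1.\tag{9}$$

For $\varepsilon\in(0,1/6)$, put $b=\lceil4\ln(2T/\varepsilon)/(\varepsilon^2p_*)\rceil$ and $s=2b$. We assume that

$$\text{every relative deadline and every mean actuation time is at least }s/\varepsilon.\tag{10}$$

***Definition:*** *In the timetable policy, each sensor $i$ independently chooses threshold $w$ with probability $(1-\varepsilon)^2x_{iw}$. With the remaining probability it is never admitted. For its mark law and threshold, let*

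$$Z=c+\min(w+s,d-s).$$

*Its join request is released in a slot $\rho_1$ with $\Pr(\rho_1=n)=\Pr(Z\ge n)/E[Z]$, $n\ge1$. Later samples are released in slots $\rho_{k+1}=\rho_k+Z_k$, where $Z_k$ uses the mark of its $k$th delivery. The channel serves released samples in order of release and idles if there are none. The policy stops if a sample is not delivered within $s$ slots after its release.*

***Lemma-VI:*** *Every non-anticipative policy satisfies $E[J]\le(T+\Lambda)\Phi$.*

**Proof:** By duality there are $\lambda,\theta_i\ge0$ with $\lambda+\sum_i\theta_i=\Phi$ and $g_{iw}-\theta_i\tau_{iw}\le\lambda/p_i$. Let $w_i$ maximize the concave function $G_i(n)-\theta_in$ on $\{1,\dots,\Lambda\}$. Then $d\wedge w_i$ maximizes it on $\{1,\dots,d\}$.

Continue the run after slot $T$ by idling, which can only add utility. Each delivery starts a cycle of $c$ inactive slots and $W\in[1,d]$ active slots. The utility of this cycle satisfies

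$$v_ic+G_i(W)\le\theta_i(c+W)+\bigl[v_ic+G_i(d\wedge w_i)-\theta_i(c+d\wedge w_i)\bigr].$$

The cycles of one sensor have total length at most $T+\Lambda$. The bracket depends only on the fresh mark and has mean at most $\lambda/p_i$. The expected number of cycles of sensor $i$ is $p_i$ times its expected number of attempts. There are at most $T$ attempts in all, so $E[J]\le(T+\Lambda)\sum_i\theta_i+\lambda T$. ∎

**Theorem-IV (Near-optimality without symmetry):** *In the model of this section, under (10), the expected utility of the timetable policy is at least $1-6\varepsilon-3\Lambda/T$ times that of any non-anticipative policy, work conserving or not.*

**Proof:** We may assume $T>3\Lambda$. Draw in advance all thresholds, first releases and marks, and the geometric number of attempts needed for each delivery. This defines an auxiliary first-come-first-served queue without deadlines.

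**Release rates.** Given threshold $w$, let $z_{iw}=E_i[Z]$. Since $|Z-(c+d\wedge w)|\le s$, condition (10) gives

$$(1-\varepsilon)\tau_{iw}\le z_{iw}\le(1+\varepsilon)\tau_{iw}.$$

The probability $h_t$ of a release in slot $t$ obeys $h_t=\Pr(Z\ge t)/z_{iw}+\sum_{n<t}\Pr(Z=n)h_{t-n}$. By induction, $h_t=1/z_{iw}$.

**Work in a frame.** Divide time into frames of $b$ slots. As $Z>s>b$, a sensor releases at most once per frame. Its probability $q_i$ of doing so satisfies $\sum_iq_i/p_i\le(1-\varepsilon)b$ by (9).

Put $\zeta=\varepsilon p_*/2$. If $\Gamma$ is geometric with parameter $p_i$, then

$$E[(1-\zeta)^{-\Gamma}]=\frac{p_i}{p_i-\zeta}\le1+\frac{\zeta}{p_i(1-\varepsilon/2)}\le2.$$

Condition on the threshold, releases and marks of any one sensor. By independence and Markov's inequality, a given frame receives more than $b$ slots of work with probability at most

$$2\exp\Bigl(-\zeta b+\zeta b\,\frac{1-\varepsilon}{1-\varepsilon/2}\Bigr)\le2e^{-\varepsilon^2p_*b/4}\le\frac{\varepsilon}{T}.$$

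Let $\mathcal E$ be the event that this happens in no frame meeting $[1,T]$. Its conditional probability is at least $1-\varepsilon$. On $\mathcal E$, the work of each such frame finishes by the end of the next frame, and so within $s$ slots of its release.

**Feasibility.** Suppose the $k$th delivery of a sensor occurs in slot $\rho_k+e$, with $0\le e\le s$ and mark $(c,d)$. The next sample has

$$a=\rho_k+e+c+1\le\rho_{k+1},\qquad D=\rho_k+e+c+d\ge\rho_{k+1}+s.$$

It is therefore active when released and does not expire while queued. By induction, on $\mathcal E$ the network follows the auxiliary queue. This sample is active for at least $\min(w,d-2s)\ge(1-2\varepsilon)(d\wedge w)$ slots. Its cycle thus earns at least $(1-2\varepsilon)\bigl(v_ic+G_i(d\wedge w)\bigr)$.

**Utility.** Let $R_i$ be the sum of $v_ic_k+G_i(d_k\wedge w)$ over the releases of sensor $i$ with $\rho_k\le T-2\Lambda$. On $\mathcal E$ these cycles end by slot $T$, because $s\le\Lambda$. Given the threshold, the $k$th mark is independent of $\rho_k$, so

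$$E[R_i]=(T-2\Lambda)(1-\varepsilon)^2\sum_w\frac{x_{iw}g_{iw}}{z_{iw}}.$$

The conditional bound on $\mathcal E$ gives $E[R_i\mathbf 1_{\mathcal E}]\ge(1-\varepsilon)E[R_i]$. Consequently

$$E[J]\ge\frac{(1-2\varepsilon)(1-\varepsilon)^3}{1+\varepsilon}(T-2\Lambda)\Phi\ge(1-6\varepsilon)(T-2\Lambda)\Phi.$$

Lemma-VI and $(T-2\Lambda)/(T+\Lambda)\ge1-3\Lambda/T$ complete the proof. ∎

## VII. RESULTS AND DISCUSSION

Two examples show that neither symmetry of the marks nor conflict avoidance can be deleted from Theorem-I. Both use one reliable channel, $u(\ell)=1/(\ell+1)$ and $v=0$.

**Example 1 (Sensor-dependent actuation times).** Take $M=n+1$ sensors without deadlines. Sensor 0 is activated in slot 1 and has $c=0$. Sensor $i\in\{1,\dots,n\}$ is first activated in slot $3i$ and has $c=3n-1$.

With ties broken against sensor 0, HLF-D serves each other sensor upon activation. At most two sensors are ever active, so $V_t\le2$.

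Another schedule serves each sensor $i\ge1$ at latency $3n$ and serves sensor 0 in all other slots. These services never collide. Each sensor $i\ge1$ earns $G(3n+1)\ge\ln M$ every $6n$ slots, so the long-run average utility is at least $(\ln M)/6$.

Thus HLF-D can lose a factor of at least $(\ln M)/12$. Equal weights and reliabilities alone do not make it optimal in closed loop.

**Example 2 (Hard deadlines).** Assume HD and $c=2$. In slot 1, sample $A$ has latency 1 and no deadline. Samples $B$ and $C$ have latency 0 and deadline 2.

Serving $A$ first, as HLF-D does, gives $(V_2,V_3)=(1,0)$. This is the only way to maximize $V_2$. Serving $B$ and then $C$ gives $(5/6,1/4)$, whose sum exceeds 1. No schedule is therefore optimal for both $T=2$ and $T=3$.

Theorems II and IV are informative only for long deadlines, and Theorem-IV may leave some sensors unadmitted. Short hard deadlines known in advance remain open, as do asymmetric networks with conflict avoidance.

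## VIII. CONCLUSION

With symmetric marks and conflict avoidance, HLF-D remains optimal when the control loop is closed, and no work-conserving schedule gains from knowing the future. Under hard deadlines revealed at expiry, its optimality is decided by the hazard rate. Under the stated stochastic, start-up and long-deadline conditions, a guard interval is near-optimal for symmetric networks and a randomized timetable is near-optimal for asymmetric ones.

## APPENDIX A
## TIME COMPLEXITY ANALYSIS

On one channel, HLF-D and HLF-D($s$) need one pass over the active sensors, or $O(M)$ operations per slot. A complete ranking costs $O(M\log M)$. The timetable policy solves (9), which has $M\Lambda$ variables, once and then needs $O(M)$ operations per slot.

## APPENDIX B
## LIST OF PARAMETERS

| Notations | Descriptions |
|---|---|
| $m_t,\ n_t$ | Capacity and number of deliveries in slot $t$ |
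| $a_j,\ D_j$ | Activation slot and deadline of sample $j$ |
| $(c,d)$ | Actuation time and relative deadline |
| $Q_t,\ I_t$ | Numbers of active and inactive sensors in service |
| $N_t(\ell)$ | Number of active samples with latency at most $\ell$ |
| $V_t,\ J$ | Utility of slot $t$ and total utility |
| $G(n)$ | Utility of a sample active for $n$ slots |
| $s,\ \eta$ | Guard interval and deadline hazard rate |
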